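# Scales and Directions: The Approximability of the Variance Explained by k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means problem can be posed as minimizing the variance within clusters or as maximizing the variance that the clusters explain. The second form underlies the $R^2$ score of a clustering and the link between $k$-means and principal component analysis (PCA). The two forms have the same optimal partitions, but approximation ratios do not transfer between them. While the first has an approximation scheme for every fixed $k$, it has remained open whether the second admits a constant ratio, even for $k=2$. We prove that every constant ratio is NP-hard to achieve, and we determine the order of the best ratio. For $n$ points, a rounding of the principal components achieves ratio $O(k/\log(1+k/\log n))$. For $2\le k\le\log n$ this is $O(\log n)$, which we prove optimal under the Gap Exponential Time Hypothesis. For $(\log n)^{1+\varepsilon}\le k\le\exp((\log n)^{1/10})$ it is $O(k/\log k)$, which we prove optimal under the randomized Exponential Time Hypothesis.

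## 1 Introduction

A clustering is often judged by how much of the variance of the data it accounts for. This quantity is maximized by kernel $k$-means (Dhillon et al., 2004) and bounded from above by PCA (Zha et al., 2001; Ding & He, 2004). The theory of approximation algorithms, however, has concentrated on the variance that is left over.

To make the distinction precise, let $X=(x_1,\dots,x_n)$ be a list of rational points in a Euclidean space whose dimension is part of the input. Denote its mean by $\bar x$, and the mean over a subset $S\subseteq[n]$ by $\bar x_S$. Every partition $\mathcal P$ of $[n]$ splits the total variance as

$$\sum_{i=1}^n\|x_i-\bar x\|^2=\sum_{S\in\mathcal P}\sum_{i\in S}\|x_i-\bar x_S\|^2+B(\mathcal P),\qquad B(\mathcal P):=\sum_{S\in\mathcal P}|S|\,\|\bar x_S-\bar x\|^2 .$$

We call $B(\mathcal P)$ the *explained variance*, and write $B_k(X)$ for its maximum over partitions into at most $k$ clusters. An algorithm has *ratio* $\alpha$ if, with probability at least $2/3$, it returns such a partition with $B(\mathcal P)\ge B_k(X)/\alpha$. A near-optimal solution of the minimization problem controls $B(\mathcal P)$ only up to a small fraction of the total variance. This is uninformative when most of the variance is noise.

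We ask which ratios are attainable in polynomial time, and obtain the following answers.

**(R1) Rounding PCA.** Ratio $O(\rho(n,k))$ is attainable for all $n$ and $k$, where
$$\rho(n,k):=\frac{k}{\ln(1+k/\ln n)} .$$

**(R2) The cost of many scales.** Every constant ratio is NP-hard to attain, already for $k=2$. Ratio $o(\log n)$ is impossible under Gap-ETH.

**(R3) The cost of many directions.** Ratio $o(k/\log k)$ is impossible under randomized ETH, for $k$ up to $\exp((\ln n)^{1/10})$.

In particular, the best ratio has order $\log n$ for every fixed $k\ge2$. Section 3 presents the algorithm and Section 4 the lower bounds. The proofs are in the appendices.

## 2 Related Work

The minimization form of $k$-means is NP-hard for $k=2$ (Aloise et al., 2009). It has an approximation scheme for fixed $k$ (Kumar et al., 2010) and is APX-hard when $k$ is part of the input (Awasthi et al., 2015; Lee et al., 2017).

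Less is known about maximization. Zha et al. (2001) and Ding & He (2004) established the PCA upper bound. Khot & Naor (2009) gave constant ratios for kernel clustering, whose objective does not divide by the cluster sizes. Our results show that this normalization changes the approximability. Kel'manov & Pyatkin (2008) proved NP-hardness of exactly maximizing $\|\sum_{i\in S}x_i\|^2/|S|$, which for centered data is within a factor two of $B_2$.

The closest study of approximation is that of Bhaskara et al. (2012), on Rayleigh quotients over $\{-1,0,1\}^n$. They obtain ratio $O(\log^2n)$ for positive semidefinite matrices. For general matrices they exclude an approximation scheme, and they exclude constant ratios under an average-case hypothesis. Logarithmic gaps between eigenvalues and their analogues over sets are also known (Bollobás & Nikiforov, 2004), and (R1) for $k=2$ is an estimate of that familiar kind. We know of no earlier result that rules out a constant ratio for $B_k$.

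Our reductions draw on two lines of work. For (R2), we use the tensorization of norm inequalities on nonnegative vectors from Dinur & Steurer (2014). We combine it with the idle coordinates of smooth label cover (Khot, 2002) and with unordered tuples, as in birthday repetition (Manurangsi & Raghavendra, 2017). The encoding of labelings as vectors in a subspace comes from Guruswami et al. (2016) and Briët et al. (2017). Our resolvent construction makes such an encoding efficient enough for a tight logarithmic bound. For (R3), we start from the hardness of optimizing over product states (Harrow & Montanaro, 2013), which Barak et al. (2012) applied to the $2\to4$ norm. The analysis uses the principle, due to Nualart & Peccati (2005), that a Gaussian polynomial with small contractions is nearly Gaussian.

## 3 Rounding the principal components

Translation does not change $B$, so in this section the data are centered. Let $r=k-1$, and let $y_i\in\mathbb R^r$ be the projection of $x_i$ onto the top $r$ principal directions, after appending zero coordinates if necessary. Put $\Lambda=\sum_i\|y_i\|^2$. We quantize the length and the direction of $y_i$ separately, as in gain–shape quantization (Sakrison, 1968).

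**Definition 3.1 (Shell rounding).** Let $h=\lceil\log_4(2n)\rceil$ and $s=\max\{1,\lfloor r/h\rfloor\}$. Let $\mu=c_0\sqrt{\ln(1+s)}$, where the absolute constant $c_0>0$ is chosen so that $\mu\le\mathbb E\max\{0,\gamma_1,\dots,\gamma_s\}$ for independent standard normal $\gamma_j$.

1. For each radius $R=2^{-j}\sqrt\Lambda$, $j\in[h]$, form the shell $\{i:R<\|y_i\|\le2R\}$.
2. Keep the $\min\{r,h\}$ shells with the largest sums of $\|y_i\|^2$.
3. For each kept shell, draw $s$ independent centers $\frac{R\mu}{2r}g$ with $g\sim\mathcal N(0,I_r)$.
4. Add the origin as a center, and assign each $y_i$ to its nearest center.

**Theorem 3.2.** *For all $2\le k\le n$ we have $B_k(X)\le\Lambda$. Shell rounding returns a partition into at most $k$ clusters with*
$$\mathbb E\,B(\mathcal P)\ge\frac{c\,\Lambda}{\rho(n,k)},$$
*where $c>0$ is absolute. Consequently, ratio $O(\rho(n,k))$ is attainable in randomized polynomial time.*

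The procedure needs only the Gram matrix of the data, so it also applies to kernel $k$-means.

## 4 The hardness of explaining variance

### 4.1 Geometric motivation

Two examples suggest why the loss in Theorem 3.2 should be necessary. First, take a distribution on the line whose variance is spread evenly over $L$ geometrically separated scales. A centroid helps only points of about its own magnitude, so it explains an $O(1/L)$ share of the variance. Second, take a standard Gaussian in $k-1$ dimensions. Its variance is $k-1$, of which $k$ centroids explain only $O(\log k)$.

Our reductions turn a Boolean formula into a data set. If the formula is unsatisfiable, every direction behaves like the first example in one reduction, and like the second example in the other. If it is satisfiable, there are hidden directions in which the data cluster well.

### 4.2 The lower bounds

In Gap-3SAT with parameter $\varepsilon_0$, the input has $N$ clauses of three literals each. It is either satisfiable, or every assignment violates at least $\varepsilon_0N$ clauses. By the PCP theorem, telling these cases apart is NP-hard for some $\varepsilon_0>0$ (Arora et al., 1998). For the sharp bounds we use two standard hypotheses, both stated for bounded-error randomized algorithms.

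**Assumption 4.1.**

1. *ETH* (Impagliazzo et al., 2001): 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$.
2. *Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017): for some $\varepsilon_0,\beta>0$, Gap-3SAT cannot be solved in time $O(2^{\beta N})$.

Below, $k=k(n)$ is any function computable in time polynomial in $n$, possibly a constant.

**Theorem 4.2.** *Let $2\le k\le\sqrt n$.*

1. *Approximating $B_k$ within any constant factor is NP-hard.*
2. *For every $\varepsilon>0$, no polynomial-time algorithm has ratio $(\ln n)^{1-\varepsilon}$, unless NP has randomized quasi-polynomial time algorithms.*
3. *Under Gap-ETH, no polynomial-time algorithm has ratio $o(\log n)$.*

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, under ETH, no polynomial-time algorithm has ratio $ck/\ln k$ when $2\le k\le\exp((\ln n)^{1/10})$.*

Both theorems also hold for algorithms that only estimate the number $B_k(X)$. The reduction for Theorem 4.2 is deterministic.

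For $k=O(\log n)$ we have $\rho(n,k)=\Theta(\log n)$, which matches Theorem 4.2. For $k\ge(\ln n)^{1+\varepsilon}$ we have $\rho(n,k)=\Theta_\varepsilon(k/\log k)$, which matches Theorem 4.3. Between these ranges, $\rho(n,k)$ exceeds $k/\ln k$ by a factor $O(\log\log n)$.

For fixed $k$, superconstant hardness necessarily concerns data whose clusters explain a small share of the total variance. If that share is bounded below, the approximation scheme for minimization also gives one for $B_k$.

## 5 Conclusion

We determined the order of the best polynomial-time ratio for the variance explained by $k$-means. Under standard hypotheses it is $\log n$ for up to logarithmically many clusters, and $k/\log k$ for a wide range of larger $k$. In both regimes, rounding the principal components is optimal up to a constant.

Two questions about growing $k$ remain. A gap of at most $O(\log\log n)$ is left when $k$ is slightly larger than $\log n$, and our bound of order $k/\log k$ does not reach $k=n^{\Omega(1)}$.

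## A Theoretical support for Theorem 3.2

Throughout the appendices, $\|\cdot\|$ is the Euclidean norm of a vector or tensor. We use the identities

$$B(\mathcal P)=\sum_{S\in\mathcal P}\frac{\|\sum_{i\in S}x_i\|^2}{|S|}-n\|\bar x\|^2,\qquad \frac{\|\sum_{i\in S}x_i\|^2}{|S|}=\max_{c}\sum_{i\in S}\big(2\langle c,x_i\rangle-\|c\|^2\big).\tag{1}$$

**Step 1.** Regard the centered data as the columns of a matrix $X$. Then $B(\mathcal P)=\|X\Pi\|_F^2$, where $\Pi$ projects onto the vectors that are constant on each cluster and orthogonal to $\mathbf 1$. Since $\Pi$ has rank at most $r$, Ky Fan's principle gives $B_k\le\Lambda$.

**Step 2.** Shell rounding uses at most $r+1=k$ centers. By (1), $B(\mathcal P)$ is at least the sum over $i$ of the *gain* $\max_c(2\langle c,y_i\rangle-\|c\|^2)$, where $c$ ranges over these centers. All gains are nonnegative because the origin is a center.

Fix $y$ in a kept shell of radius $R$. Write the centers of that shell as $\theta g_1,\dots,\theta g_s$, with $\theta=R\mu/(2r)$. Let $j^*$ maximize $\gamma_j=\langle y,g_j\rangle/\|y\|$. The components of the $g_j$ orthogonal to $y$ are independent of $j^*$, so $\mathbb E\|g_{j^*}\|^2\le r-1+s\le2r$. The gain of $y$ is at least $2\theta\|y\|(\gamma_{j^*})_+-\theta^2\|g_{j^*}\|^2$. Its expectation is therefore at least

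$$2\theta\mu\|y\|-2r\theta^2=\frac{\mu^2}{2r}\big(2R\|y\|-R^2\big)\ge\frac{3\mu^2}{8r}\|y\|^2,$$

where we used $2z-1\ge\frac34z^2$ for $z\in[1,2]$.

**Step 3.** A point outside all shells has $\|y_i\|^2\le\Lambda/(2n)$. Hence the kept shells have total squared norm at least $\frac\Lambda2\min\{1,r/h\}$, and

$$\mathbb E\,B(\mathcal P)\ge\frac{3c_0^2}{16}\cdot\frac{\ln(1+s)}{\max\{r,h\}}\,\Lambda .$$

If $r\le h$, the claimed bound follows from $h=O(\ln n)$ and $\rho(n,k)\ge\ln n$. If $r>h$, it follows from $1+s\ge\max\{2,r/h\}$, which gives $\ln(1+s)=\Omega(\ln(1+k/\ln n))$.

Since $B(\mathcal P)\le\Lambda$, each run attains $c\Lambda/(2\rho)$ with probability at least $c/(2\rho)$. We return the best of $O(\rho)$ runs. Steps 2 and 3 apply to any $r$-dimensional subspace, and the gains are locally Lipschitz in the centers, so polynomial precision suffices. ∎

## B Theoretical support for Theorem 4.2

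### B.1 Preparation for the proof

Fix $\varepsilon_0\in(0,1]$. Constants in this appendix may depend on it. We refer to the two cases of Gap-3SAT as YES and NO.

For finite sets $\mathcal U$ and $\mathcal L$, a vector $g\in\mathbb R^{\mathcal U\times\mathcal L}$ consists of *blocks* $g_u\in\mathbb R^{\mathcal L}$. Let $T$ be the block-sum operator, $(Tg)_u=\sum_ig_{u,i}$. The *labeling vector* of a map $\sigma:\mathcal U\to\mathcal L$ is the indicator of $\{(u,\sigma(u)):u\in\mathcal U\}$.

**Proposition B.1.** *There are $c,C>0$ with the following property. Given a Gap-3SAT instance and an integer $1\le t\le cN$, one can compute in time $(N/t)^{Ct}$ sets $\mathcal U,\mathcal L$ and a rational symmetric matrix $0\preceq A\preceq I$ on $\mathbb R^{\mathcal U\times\mathcal L}$ such that:*

- *(YES) some labeling vector $f$ satisfies $\langle f,Af\rangle\ge(1-2^{-t})\|f\|^2$;*
- *(NO) every $v$ satisfies $\sum_u\|(Av)_u\|_\infty^2\le2^{-t}\|v\|^2$.*

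We obtain a constant gap in B.2, amplify it in B.3, and turn $A$ into a data set in B.4.

### B.2 A nonnegative matrix with a constant gap

Let the blocks be the $N$ clauses. Let the labels be $\Sigma=\{0,1\}^3\setminus\{000\}$, read as truth values for the three literals. Put $\gamma=1/\lceil28/\varepsilon_0\rceil$.

**Lemma B.2.** *One can compute in polynomial time a rational matrix $K=R^\top R$ on $\mathbb R^{[N]\times\Sigma}$, with $R$ entrywise nonnegative and $\frac12I\preceq K\preceq4I$, such that:*

- *(YES) some normalized labeling vector $f_0$ has $\langle f_0,Kf_0\rangle=1$;*
- *(NO) every $g\ge0$ satisfies $\|Rg\|^2\le(1-\gamma)\|Tg\|^2$.*

*Proof.* Let variable $v$ have $d_v\ge1$ occurrences. Define a matrix $G$ with rows $(v,b)$, $b\in\{0,1\}$. Its entry in column $(u,i)$ is $(3d_v)^{-1/2}$ times the number of occurrences of $v$ in clause $u$ at which label $i$ gives $v$ the value $b$. Set

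$$K=\frac12I+\frac14G^\top G+\frac1{4N}\mathbf 1\mathbf 1^\top .$$

This matrix is rational, and stacking $I/\sqrt2$, $G/2$ and $\mathbf 1^\top/(2\sqrt N)$ gives $R$.

For a labeling $\sigma$ and $z\in\mathbb R^N$, let $z^\sigma$ have entry $z_u$ at $(u,\sigma(u))$ and zero elsewhere. Define the matrix $C_\sigma\succeq0$ by $z^\top C_\sigma z=\|Gz^\sigma\|^2$. Cauchy–Schwarz over the occurrences of each variable gives $C_\sigma\preceq I$. If $\sigma$ gives the value $b$ to $d_{vb}$ occurrences of $v$, then

$$\mathbf 1^\top C_\sigma\mathbf 1=\sum_v\frac{d_{v0}^2+d_{v1}^2}{3d_v}\le\frac13\sum_v\max_bd_{vb}.\tag{2}$$

Every $g\ge0$ is a convex combination of vectors $(Tg)^\sigma$: draw $\sigma(u)$ with probabilities proportional to $g_u$, or arbitrarily if $g_u=0$. For general $g$ it follows that $\|Gg\|\le\|G|g|\|\le\|T|g|\|\le\sqrt7\|g\|$. Thus $K\preceq(\frac12+\frac74+\frac74)I=4I$.

In the YES case, a satisfying assignment gives a labeling with $\mathbf 1^\top C_\sigma\mathbf 1=N$. We take $f_0=\mathbf 1^\sigma/\sqrt N$.

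In the NO case, convexity lets us assume $g=z^\sigma$. Assign each variable its majority value under $\sigma$. Each clause violated by this assignment contains an occurrence at which $\sigma$ disagrees with it. By (2), $\mathbf 1^\top C_\sigma\mathbf 1\le(1-\varepsilon_0/3)N$.

Split $z=z_\parallel+z_\perp$ along $\mathbf 1$ and its orthogonal complement, and let $D=z^\top(I-C_\sigma)z+\|z_\perp\|^2$. Then $\|z\|^2-\|Rg\|^2=D/4$. Moreover,

$$\frac{\varepsilon_0}3\|z_\parallel\|^2\le z_\parallel^\top(I-C_\sigma)z_\parallel\le2z^\top(I-C_\sigma)z+2\|z_\perp\|^2=2D .$$

Together with $\|z_\perp\|^2\le D$, this gives $\|z\|^2\le7D/\varepsilon_0$, as required. ∎

### B.3 Proof of Proposition B.1

Set $J=72/\gamma$, $r=8t/\gamma$, $m=Jr$ and $c=\gamma^4/576^2$. For $t\le cN$ we have $m^2\le tN$ and $m\le N/2$.

**Step 1. The construction.** Let $\mathcal U$ be the family of $m$-subsets of $[N]$, and let $\mathcal L=\Sigma^m$, with labels listed in the order of the clauses. An element of $\mathcal U\times\mathcal L$ is thus a set of $m$ labeled, distinct clauses. Define $V:\mathbb R^{\mathcal U\times\mathcal L}\to(\mathbb R^{[N]\times\Sigma})^{\otimes m}$ by

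$$(Vg)(z_1,\dots,z_m)=g(\{z_1,\dots,z_m\})/\sqrt{m!}$$

if the $m$ clauses are distinct, and by zero otherwise. This is an entrywise nonnegative isometry into the symmetric tensors, and $\|T^{\otimes m}Vg\|=\|Tg\|$. Put

$$M=V^\top\big(K^{\otimes r}\otimes I^{\otimes(m-r)}\big)V,\qquad A=M(M+\tau I)^{-1},\qquad\tau=2^{-7t}.$$

Since $M$ is positive definite,

$$0\preceq A\preceq I,\qquad A\preceq M/\tau,\qquad I-A\preceq\tau M^{-1}.\tag{3}$$

The dimension is $\binom Nm7^m\le(N/t)^m$. An entry of $M$ is $1/m!$ times a sum, over the orderings of its two index sets, of
$$\prod_{s\le r}K(z_s,z'_s)\prod_{s>r}\mathbf 1[z_s=z'_s].$$
Dynamic programming over the pair of subsets already placed evaluates this sum in time $4^m\operatorname{poly}(N)$. Exact rational inversion then gives $A$ within the stated time.

**Step 2. The NO case.** Let $g\ge0$ be a tensor, and let $W$ be an entrywise nonnegative matrix acting on all factors but one. Every fiber of $(I\otimes W)g$ is nonnegative. Applying Lemma B.2 to each fiber gives

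$$\|(R\otimes W)g\|^2\le(1-\gamma)\|(T\otimes W)g\|^2 .$$

Likewise $\|(I\otimes W)g\|\le\|(T\otimes W)g\|$, because all cross terms are nonnegative. We use these inequalities to replace the $m$ factors by $T$, one at a time. As $M$ has nonnegative entries, every $g\in\mathbb R^{\mathcal U\times\mathcal L}$ satisfies

$$\langle g,Mg\rangle\le\big\|(R^{\otimes r}\otimes I^{\otimes(m-r)})V|g|\big\|^2\le(1-\gamma)^r\|T|g|\|^2\le2^{-8t}\|T|g|\|^2 .$$

By (3), $\langle g,Ag\rangle\le2^{-t}\|T|g|\|^2$.

Given $v$, let $g$ retain one entry of largest magnitude in each block of $Av$. Then $\|T|g|\|=\|g\|$, and

$$\sum_u\|(Av)_u\|_\infty^2=\|g\|^2=\langle g,Av\rangle\le\langle g,Ag\rangle^{1/2}\|v\|\le2^{-t/2}\|g\|\|v\| .$$

This proves the NO claim.

**Step 3. The YES case.** On $J$ tensor factors, let $\bar K$ be the average of the $J$ operators that apply $K$ to one factor. The vector $(K-I)f_0$ is orthogonal to $f_0$ and has norm at most $3$. Hence $(\bar K-I)f_0^{\otimes J}$ is an average of $J$ mutually orthogonal vectors. It is orthogonal to $f_0^{\otimes J}$ and has squared norm at most $9/J$. From $\bar K\succeq\frac12I$ and the identity $1/z=1-(z-1)+(z-1)^2/z$ we obtain

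$$\langle f_0^{\otimes J},\bar K^{-1}f_0^{\otimes J}\rangle\le1+18/J .$$

The operator $\bar K^{\otimes r}$ is an average of operators that apply $K$ to exactly $r$ of the $m$ factors. These all have the same compression to the symmetric tensors, so $M=V^\top\bar K^{\otimes r}V$. For $w=V^\top f_0^{\otimes m}$ it follows that

$$\begin{aligned}\langle w,M^{-1}w\rangle&=\max_y\big(2\langle f_0^{\otimes m},Vy\rangle-\langle Vy,\bar K^{\otimes r}Vy\rangle\big)\\&\le\langle f_0^{\otimes m},(\bar K^{-1})^{\otimes r}f_0^{\otimes m}\rangle\le e^{18r/J}=e^{2t}.\end{aligned}$$

The vector $w$ is a multiple of a labeling vector $f$, and
$$\|w\|^2=\prod_{s<m}(1-s/N)\ge e^{-2m^2/N}\ge e^{-2t}.$$
Thus $\langle f,M^{-1}f\rangle\le e^{4t}\|f\|^2\le2^{6t}\|f\|^2$. The last inequality in (3) gives the YES claim. ∎

### B.4 A data set with many scales

Fix an integer $1\le L\le cN/3$ and apply Proposition B.1 with $t=3L$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\max\{|\mathcal L|,4^L\}$, and identify $\mathcal L$ with a subset of $\mathbb F$. There are $\nu=|\mathbb F|^4=2^{O(L)}$ polynomials $P$ over $\mathbb F$ of degree at most three.

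For each level $\ell\in[L]$, fix a subset $F_\ell\subset\mathbb F$ of density $p_\ell=4^{-\ell}$, and define

$$\xi_i(\ell,P)=\mathbf 1[P(i)\in F_\ell]-p_\ell,\qquad i\in\mathcal L .$$

For uniform $P$, these are four-wise independent centered Bernoulli variables. The data set $X_0$ contains, for every triple $(u,\ell,P)$, exactly $4^\ell$ copies of the point

$$A\big(e_u\otimes\xi(\ell,P)\big).$$

It is centered and has $n_0\le(N/L)^{O(L)}$ points. Let $\Phi=\max_{S\ne\emptyset}\|\sum_{i\in S}x_i\|^2/|S|$ for this data set.

**Lemma B.3.** *In the YES case, $\Phi\ge\nu L/4$.*

*Proof.* Let $\sigma$ be the labeling of the vector $f$ in Proposition B.1. Let $S$ consist of all points with $P(\sigma(u))\in F_\ell$. Each pair $(u,\ell)$ contributes $\nu$ points, so $|S|=\nu L|\mathcal U|$. By pairwise independence, the mean of $\xi$ over these $\nu$ points is $(1-p_\ell)e_{\sigma(u)}$. Therefore

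$$\sum_{i\in S}x_i=\nu\sum_{\ell}(1-p_\ell)\,Af .$$

We have $\|Af\|\ge\langle f,Af\rangle/\|f\|\ge\frac78\sqrt{|\mathcal U|}$ and $1-p_\ell\ge\frac34$. Hence $\Phi\ge(\frac34\cdot\frac78)^2\nu L\ge\nu L/4$. ∎

**Lemma B.4.** *In the NO case, $\Phi\le15\nu$.*

*Proof.* By (1), it suffices to bound $\sum_i\psi(\langle v,x_i\rangle)$ for every unit vector $v$ and every $\theta>0$, where $\psi(z)=(2\theta z-\theta^2)_+$. This function satisfies

$$\psi(z)\le\min\{z^2,\ 2\theta|z|,\ 4z^4/\theta^2\}.\tag{4}$$

The third bound follows from the first, since $\psi$ vanishes for $z\le\theta/2$.

Put $a=Av$, $s_u=\|a_u\|$ and $Z_{u,\ell}=\langle a_u,\xi(\ell,P)\rangle$. Then $\sum_us_u^2\le1$, $\mathbb E Z_{u,\ell}^2\le p_\ell s_u^2$, and

$$\frac1\nu\sum_i\psi(\langle v,x_i\rangle)=\sum_u\sum_{\ell=1}^Lp_\ell^{-1}\,\mathbb E\,\psi(Z_{u,\ell}).\tag{5}$$

We distinguish two kinds of blocks.

(a) *Blocks with $\|a_u\|_\infty^2>4^{-L}s_u^2$.* By Proposition B.1, their values $s_u^2$ sum to at most $4^L2^{-3L}=2^{-L}$. By the first bound in (4), they contribute at most $L2^{-L}\le1$ to (5).

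(b) *All other nonzero blocks.* Four-wise independence gives

$$\mathbb E Z_{u,\ell}^4\le3p_\ell^2s_u^4+p_\ell s_u^2\|a_u\|_\infty^2\le4p_\ell^2s_u^4 .$$

With $y_\ell=2^{-\ell}s_u/\theta$, the second and third bounds in (4) yield

$$p_\ell^{-1}\,\mathbb E\,\psi(Z_{u,\ell})\le s_u^2\min\{2/y_\ell,\ 16y_\ell^2\}.$$

The $y_\ell$ form a geometric sequence with ratio $1/2$. The minima sum to at most $8$ over $y_\ell>1/2$, and to at most $16/3$ over $y_\ell\le1/2$. These blocks therefore contribute at most $14\sum_us_u^2\le14$ to (5). ∎

### B.5 Finalizing the proof

Let $n=n_0^2$ and $k=k(n)\le n_0$. Place $k-1$ copies of $X_0$ in mutually orthogonal coordinate subspaces, and add zero vectors until there are $n$ points. The resulting data set $X$ is centered.

In the YES case, take the set from Lemma B.3 in each copy, and let the remaining points form the last cluster. This gives $B_k(X)\ge(k-1)\nu L/4$.

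In the NO case, let a cluster $S$ meet the copies in $S_1,\dots,S_{k-1}$. By orthogonality,
$$\Big\|\sum_{i\in S}x_i\Big\|^2=\sum_j\Big\|\sum_{i\in S_j}x_i\Big\|^2\le15\nu|S| .$$
Hence $B_k(X)\le15k\nu$.

The two cases differ by a factor of at least $L/120$. Both $n$ and the running time are at most $(N/L)^{C'L}$ for a constant $C'$. It remains to choose $L$.

1. A large constant $L$ gives a polynomial-time reduction with any desired constant gap.
2. For $L=\lceil(\ln N)^{1/\varepsilon}\rceil$, the reduction takes quasi-polynomial time and $\ln n\le C'L^{1+\varepsilon}$. Thus $(\ln n)^{1-\varepsilon}=o(L)$.
3. Suppose a polynomial-time algorithm has ratio $o(\log n)$, and take $L=\lfloor\alpha N\rfloor$ for a small constant $\alpha>0$. The reduction and the algorithm together take time $\exp(O(\alpha\ln(1/\alpha)N))$, which is at most $2^{\beta N}$ for small enough $\alpha$. Since $\ln n=O_\alpha(L)$, the ratio is below $L/120$ for large $N$. This contradicts Gap-ETH. ∎

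## C Theoretical support for Theorem 4.3

### C.1 Preparation for the proof

We use the following result, which builds on Aaronson et al. (2009). The matrix in it is the acceptance operator of a two-prover protocol repeated in parallel, and it can be computed to polynomially many bits.

**Theorem C.1 (Harrow & Montanaro, 2013).** *Given a 3SAT formula with $N$ clauses and an integer $1\le t\le N$, one can compute in time $\operatorname{poly}(d)$ a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, where $\ln d\le t\sqrt N\operatorname{polylog}N$, with the following property. The maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors $x,y$ equals $1$ if the formula is satisfiable (YES), and is at most $2^{-t}$ otherwise (NO).*

We also need standard facts about Gaussian polynomials (Janson, 1997, Chapters 3 and 5). For a standard Gaussian vector $g$ in a real space $H$, let $h_m(g)\in\operatorname{Sym}^m(H)$ be the normalized Hermite tensor. It is defined by
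$$\langle h_m(g),f^{\otimes m}\rangle=\mathrm{He}_m(\langle f,g\rangle)/\sqrt{m!}\qquad\text{for unit vectors }f .$$

- *Orthonormality.* The family $(h_m(g))_{m\ge1}$ has mean zero and identity covariance.
- *Diagram formula.* For symmetric tensors $a_i$ of order $m_i$, the expectation $\mathbb E\prod_i\langle a_i,h_{m_i}(g)\rangle$ equals $\prod_i(m_i!)^{-1/2}$ times a sum of full contractions. The sum runs over the perfect matchings of all indices in which no two indices of the same tensor are paired.
- *Hypercontractivity.* A polynomial $Y$ in $g$ of degree at most $\Delta$ with $\mathbb EY^2=1$ satisfies $\mathbb EY^{2q}\le(2q)^{\Delta q}$.

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups.

### C.2 Technical lemmata

**Lemma C.2.** *From $M$ one obtains a real space $H$ of dimension $d^4$ and, for each $m\ge2$, an operator $0\preceq A_m\preceq I$ on $\operatorname{Sym}^m(H)$ such that:*

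- *(YES) there is a unit vector $f\in H$ with $A_mf^{\otimes m}=f^{\otimes m}$ for all $m\ge2$;*
- *(NO) if $\|v\|\le1$, every flattening of $A_mv$ has operator norm at most $2^{1-t/2}$.*

*Proof.* Let $H_0$ be the real space of Hermitian $d\times d$ matrices with the trace inner product. Then $H_0\otimes H_0$ is the space of Hermitian $d^2\times d^2$ matrices. On it define $Q(Z)=MZM$. This operator is self-adjoint, and

$$0\le\langle Z,QZ\rangle=\operatorname{tr}(ZMZM)\le\operatorname{tr}(MZ^2)\le\|Z\|^2 .\tag{6}$$

Let $H=H_0\otimes H_0$. For $i\ne j$, let $Q_{ij}$ act on $H^{\otimes m}$ by applying $Q$ to the first half of factor $i$ and the second half of factor $j$. Let $\bar Q$ be the compression of $Q_{12}$ to $\operatorname{Sym}^m(H)$, and set $A_m=\bar Q^{\,2^t}$.

In the YES case, $M$ fixes some unit vector $x\otimes y$, so $Q$ fixes $f=xx^*\otimes yy^*$. Hence $Q_{12}$ and $A_m$ fix $f^{\otimes m}$.

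In the NO case, let $X,Y\in H_0$ have norm one. Then $X^2\otimes Y^2$ is a mixture of pure product states, so (6) gives $\langle X\otimes Y,Q(X\otimes Y)\rangle\le2^{-t}$.

Fix a flattening and indices $i,j$ on opposite sides of it. Let $w=w'\otimes w''$ be a unit vector that is a product across the two sides. Take the singular value decompositions of $w'$ and $w''$ that separate the copies of $H_0$ on which $Q_{ij}$ acts from the remaining factors. They express $\langle w,Q_{ij}w\rangle$ as a convex combination of values $\langle X\otimes Y,Q(X\otimes Y)\rangle$. Thus $\|Q_{ij}w\|^2\le2^{-t}$.

The tensor $a=A_mv$ is symmetric, so

$$\|(I-Q_{ij})a\|^2\le\langle a,(I-\bar Q)a\rangle\le\max_{0\le z\le1}z^{2^{t+1}}(1-z)\le2^{-t}.$$

It follows that $|\langle w,a\rangle|\le\|Q_{ij}w\|+\|(I-Q_{ij})a\|\le2^{1-t/2}$. ∎

**Lemma C.3.** *Let $Z=\sum_{m=2}^\Delta\langle a_m,h_m(g)\rangle$, where the $a_m$ are symmetric and $\sum_m\|a_m\|^2\le1$. Suppose all flattenings of all $a_m$ have operator norm at most $\eta$. Then, for even $q\ge2$,*
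$$\mathbb EZ^q\le q^{q/2}+\eta\,(\Delta q)^{\Delta q}.$$

*Proof.* Expand $Z^q$ and apply the diagram formula. There are at most $\Delta^q(\Delta q)^{\Delta q/2}\le(\Delta q)^{\Delta q}$ terms. Those in which each tensor is matched entirely to one other tensor sum to
$$(q-1)!!\,\Big(\sum_m\|a_m\|^2\Big)^{q/2}\le q^{q/2}.$$

In every other term, some tensor has at least two distinct neighbors. Contract it with one of them along all their shared indices. This applies one of its flattenings to a tensor of norm at most one, so the result has norm at most $\eta$. Now absorb the remaining tensors one at a time, always contracting all shared indices. By Cauchy–Schwarz, the norm does not increase. Hence the term has absolute value at most $\eta$. ∎

**Lemma C.4.** *Let $k\ge4$ and $\Delta=\lceil202\ln k\rceil$. For a standard normal $z$, choose $b$ with $\Pr(|z|>b)=1/k$. The normalized Hermite coefficients $c_m$ of $\mathbf 1[|z|>b]$ satisfy $\sum_{m=2}^\Delta c_m^2\ge1/(2k)$.*

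*Proof.* We have $\sum_mc_m^2=1/k$, $c_0^2=1/k^2\le1/(4k)$ and $c_1=0$. It remains to bound the sum over $m>\Delta$ by $1/(4k)$.

Let $z'$ be standard normal with correlation $\omega=1-1/\Delta$ to $z$. The derivative of $\Pr(z>b,z'>b)$ with respect to the correlation is the joint density at $(b,b)$. Therefore

$$\sum_mc_m^2(1-\omega^m)=\Pr(|z|>b,\,|z'|\le b)\le2\int_\omega^1\frac{e^{-b^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac{e^{-b^2/2}}{2\sqrt\Delta},$$

where we used $\arccos\omega\le\frac\pi2\sqrt{1-\omega}$.

The usual Gaussian tail bounds give $1\le b\le\sqrt{2\ln k}$ and $e^{-b^2/2}\le\sqrt{2\pi}\,b/k$. Since $1-\omega^m\ge\frac12$ for $m>\Delta$, we conclude that

$$\sum_{m>\Delta}c_m^2\le\frac1k\sqrt{\frac{4\pi\ln k}{\Delta}}\le\frac1{4k}.\qquad∎$$

### C.3 Finalizing the proof

We may assume $k\ge4$, since otherwise the theorem is trivial for small $c$.

**Step 1. The construction.** Set $n=2^{\lceil N^{0.9}\rceil}$ and $k=k(n)$, so that $\ln k=O(N^{0.09})$. Take $\Delta$ and $b$ from Lemma C.4, and put

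$$q=2\lceil\ln(2k)\rceil,\qquad t=2+\lceil2\Delta q\log_2(\Delta q)\rceil .$$

Apply Theorem C.1 and Lemma C.2 with this $t$. For independent standard Gaussian vectors $g_1,\dots,g_{k-1}$ in $H$, let

$$x=\bigoplus_{j=1}^{k-1}\bigoplus_{m=2}^{\Delta}A_mh_m(g_j).$$

The data set $X$ consists of $n$ independent samples of $x$. In the YES case, let $f$ be as in Lemma C.2, and let $S_j$ be the event that $j$ is the only index with $|\langle f,g_j\rangle|>b$.

**Step 2. Sampling error.** The vector $x$ has mean zero and dimension $D\le k\Delta d^{4\Delta}$. Since the $A_m$ are contractions, hypercontractivity gives $\mathbb E\|x\|^{2q}\le W:=D^q(2q)^{\Delta q}$. Also $\mathbb E\|x\|^2\le D\le W$. Our parameters satisfy

$$\ln W\le(\ln k)^4\sqrt N\operatorname{polylog}N\le N^{0.86}\operatorname{polylog}N,$$

so $n\ge10^6k^3W$ for large $N$.

Consider the sample averages of $x^{\otimes q}$ and $x$, and in the YES case also those of $x\mathbf 1_{S_j}$ and $\mathbf 1_{S_j}$. There are at most $2k$ of them, each with mean squared error at most $W/n$. By Chebyshev's inequality, with probability at least $0.98$ all are within $\zeta=1/(100k)$ of their expectations. We assume this from now on.

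**Step 3. The NO case.** Let $v$ be a unit vector with components $v_{j,m}$. Then $\langle v,x\rangle$ has the form in Lemma C.3, with $g=(g_1,\dots,g_{k-1})$ and the block-diagonal tensors $a_m=\bigoplus_jA_mv_{j,m}$. Their flattenings are block-diagonal matrices. By Lemma C.2, these have operator norm at most $2^{1-t/2}\le(\Delta q)^{-\Delta q}$. Lemma C.3 and Step 2 therefore give, simultaneously for all unit $v$,

$$\frac1n\sum_i\langle v,x_i\rangle^q\le q^{q/2}+1+\zeta\le2q^{q/2}.$$

Given a partition into at most $k$ clusters, let $v_j$ be a unit vector along the sum of the $j$-th cluster, chosen arbitrarily if that sum vanishes. By (1), Cauchy–Schwarz and Jensen's inequality,

$$\frac{B(\mathcal P)}n\le\frac1n\sum_i\max_j\langle v_j,x_i\rangle^2\le\Big(\sum_j\frac1n\sum_i\langle v_j,x_i\rangle^q\Big)^{2/q}\le q\,(2k)^{2/q}\le eq .$$

Thus $B_k(X)/n=O(\ln k)$.

**Step 4. The YES case.** By orthonormality,
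$$\mathbb E\big[h_m(g_j)\mathbf 1[|\langle f,g_j\rangle|>b]\big]=c_mf^{\otimes m},$$
and $A_m$ fixes this tensor. By independence, the $j$-th component of $\mathbb E[x\mathbf 1_{S_j}]$ equals $(1-1/k)^{k-2}\bigoplus_{m=2}^\Delta c_mf^{\otimes m}$. Lemma C.4 shows that its norm is at least $1/(e\sqrt{2k})\ge0.26/\sqrt k$.

Cluster the samples by the disjoint events $S_1,\dots,S_{k-1}$, with one further cluster for the rest. By Step 2, each of the first $k-1$ clusters has at most $2n/k$ points, and its sum has norm at least $n/(4\sqrt k)$. Now (1) gives

$$\frac{B_k(X)}n\ge\frac{k-1}{32}-\zeta^2\ge\frac k{50}.$$

**Step 5. Precision and running time.** The function $\sqrt{B_k(X)}$ is a maximum of norms $\|X\Pi\|_F$ over orthogonal projections $\Pi$, so it is $1$-Lipschitz in the Frobenius norm. Replacing each point by a rational point within distance $0.01$ therefore changes $\sqrt{B_k(X)/n}$ by at most $0.01$. The points are polynomial functions of the entries of $M$ and of the Gaussian samples, and $A_m$ is obtained by $t$ squarings. They can thus be computed to this accuracy in time $\operatorname{poly}(n)$, except with negligible probability.

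The YES and NO values differ by a factor $\Omega(k/\ln k)$, with an absolute implied constant. For small enough $c$, a polynomial-time algorithm with ratio $ck/\ln k$ would therefore decide 3SAT with bounded error in time $\operatorname{poly}(n)=2^{O(N^{0.9})}$. This contradicts ETH. ∎
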